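# Estimating the Risk in a Disease Cluster of Unknown Location and Shape

Claude

*Autonomous unpublished manuscript*

SUMMARY. The risk in a spatial disease cluster is usually estimated as though the fitted cluster were the true one. We determine how accurately it can be estimated when the cluster is unknown. The setting is one connected cluster, possibly with holes, with a constant relative risk between 1 and 3, on a square grid of $N$ Poisson counts whose common background mean is known and at least one. For clusters that are large enough to be located and occupy a small enough part of the map, the minimax error is, up to constants, the standard error for a known cluster multiplied by two factors. The first is $\min(\varsigma^{-1/2},1+1/\mu)$, where $\varsigma$ is the isoperimetric shape index and $\mu$ is the standardized excess in one cell. The second is $\exp\{\Theta(1/\tau^2)\}$, where $\tau$ is $\mu$ times the ratio of area to perimeter. At any fixed excess risk, however slight, the parametric rate is attained for all connected clusters with at least a constant multiple of $\log N$ cells, although their membership cannot in general be recovered. We also give a confidence interval that needs no information about size or shape and has guaranteed coverage in finite samples.

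KEY WORDS: Confidence interval; Disease clustering; Isoperimetric ratio; Minimax estimation; Poisson; Relative risk; Spatial pattern.

## 1. Introduction

Once a disease cluster has been reported, the next question is how much the risk is raised there. The usual answer is the observed rate in the most likely cluster of a scan procedure, such as that of Kulldorff and Nagarwalla (1995). The bias of this estimate has been studied by simulation (Prates, Kulldorff, and Assunção, 2014). Gangnon and Clayton (2000) objected that conditioning on one fitted cluster ignores uncertainty about which cells belong to it. They allowed clusters of any connected shape and averaged over them, using a prior based on area and perimeter. Their asymptotic theory holds the map fixed while the populations grow, so that this uncertainty eventually disappears. It leaves open what the uncertainty costs when each cell carries little information.

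Later theory has concentrated on two other problems. One is detection, studied for regular clusters by Walther (2010), for paths by Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018), and for many classes of shapes by Arias-Castro, Candès, and Durand (2011). The other is recovery of the map or of the cluster itself (Fan and Guan, 2018; Wang and Zheng, 2025). Neither settles the estimation of risk. Detection does not separate a small cluster with high risk from a larger one with lower risk. Recovery is often impossible: if the cluster is a row of cells with optional one-cell teeth and the risk is fixed, any procedure misclassifies a positive fraction of the teeth.

Closer to our problem, Langovoy, Habeck, and Schölkopf (2013) estimate the intensity of an object by averaging over a square that must fit inside it. One may also ignore geography and fit a two-component mixture (Gadat et al., 2020), at a precision that deteriorates as the cluster's share of the map shrinks. We know of no earlier minimax result for the risk in a connected cluster of unrestricted shape.

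In this paper, we obtain the minimax error in terms of the two quantities that Gangnon and Clayton used to score clusters. Their shape index $\varsigma$ turns out to have a direct meaning. For a cluster that is thick enough to be seen, lack of knowledge of its composition multiplies the variance by a factor of order $1/\varsigma$, up to a ceiling that depends only on the signal in one cell. For thinner clusters there is a further, exponential, factor, whose exponent we determine up to constants.

In Section 2, we describe the model. We develop the estimator and the confidence interval in Section 3 and state the main results in Section 4. Section 5 gives examples, and Section 6 discusses implications and limitations. Proofs are in the Appendix.

## 2. Statistical Model

The study region is an $n\times n$ grid of $N=n^2$ cells, where $n$ is a power of two. The counts $O_i$ are independent, with

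$$O_i\sim\text{Poisson}\{E(1+d)\}\quad(i\in S),\qquad O_i\sim\text{Poisson}(E)\quad(i\notin S).$$

The expected count $E\ge1$ is known. The cluster $S$ and the excess relative risk $d\in(0,2]$ are unknown, and our aim is to estimate $d$. Cells are adjacent if they share an edge. The area of $S$ is its number of cells $|S|$. Its perimeter is the number of unit edges on its boundary, including the boundaries of holes.

For $1\le A\le N$, $16A^{1/2}\le P\le16A$, and $0<\delta\le1$, let $\mathcal C(A,P,\delta)$ consist of the pairs $(S,d)$ such that $S$ is connected, $A\le|S|\le4A$, the perimeter of $S$ is at most $P$, and $\delta\le d\le2\delta$. The choice $P=16A$ places no restriction on shape. Define

$$\varsigma=\frac{2(\pi A)^{1/2}}{P},\qquad \mu=\delta E^{1/2},\qquad \tau=\frac{\mu A}{P},\qquad h=\log\Big(e+\frac nP\Big).$$

The index $\varsigma$ is of order one for compact clusters and is small for irregular ones. The ratio $A/P$ measures thickness, and $\tau$ is the standardized excess in a square of that side. The term $h$ is the cost of an unknown location. Our results are expressed through

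$$\Psi=\frac{\min(\varsigma^{-1/2},\,1+1/\mu)}{(EA)^{1/2}},\qquad \Gamma_K=K\exp(K/\tau^2).$$

If $S$ were known, the standard error would be of order $(EA)^{-1/2}$.

## 3. Estimation Procedure

We first assign each case at random to one of three groups. This gives three independent copies of the model with $E/3$ in place of $E$ (see Neufeld et al., 2024). In this section and in Sections A.1 and A.2, $E$, $\mu$, and $\tau$ refer to one copy, so that $E\ge1/3$. The change affects only constants. A dyadic square is one obtained by repeatedly quartering the map.

### 3.1 *An Estimating Equation*

Let $R$ be a union of dyadic squares $b$ of side $s$, chosen independently of the copy in use. Let $O_b$ be the count in $b$, put $\Lambda=Es^2$, and define

$$U_b=O_b/\Lambda-1,\qquad V_b=U_b^2-O_b/\Lambda^2,\qquad \hat d=\sum_{b\subset R}V_b\Big/\sum_{b\subset R}U_b, \tag{1}$$

with $\hat d=0$ if the denominator vanishes. If a fraction $p_b$ of $b$ lies in $S$, the Poisson factorial moments give

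$$\begin{aligned}\mathbb EU_b&=dp_b,& \operatorname{var}U_b&\le3/\Lambda,\\ \mathbb E(V_b-dU_b)&=-d^2p_b(1-p_b),\quad& \operatorname{var}(V_b-dU_b)&\le18/\Lambda^2+3d^2/\Lambda.\end{aligned} \tag{2}$$

For $s=1$, this is the method of moments for a two-component mixture. The quantity $V_b-dU_b$ has mean zero whether or not the cell belongs to $S$, so cells need not be classified. Larger squares reduce the variance but introduce bias along the boundary.

### 3.2 *The Pilot Region*

The region $R$ need only contain a reasonable share of $S$ without being too large. We obtain it from the first copy.

PROPOSITION 1: *For each $\alpha>0$, there is a constant $K_1$ with the following property. Put $\Gamma=\Gamma_{K_1}$ and suppose that $\mu^2A\ge\Gamma h$. From the counts and $(A,P,\delta)$, one can compute in polynomial time a union $R$ of dyadic squares of side at least $1/\mu$ such that $|R|\le\Gamma A$ and*
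$$\Pr(|R\cap S|\ge A/\Gamma)\ge1-\alpha\quad\text{for all }(S,d)\in\mathcal C(A,P,\delta).$$

The construction flags squares with an apparent excess and retains flagged squares that lie close together. When $\tau$ is small, the flags use a repeated quadratic transformation of the counts. Repeating a quadratic statistic across scales is the idea of Chatterjee and Zeitouni (2018), who used it to detect a path in Gaussian noise.

### 3.3 *A Confidence Interval*

When $(A,P,\delta)$ is unknown, we compute a pilot region for every triple of powers of two to which Proposition 1 applies. We use the second copy to select the region $R$ with the largest penalized standardized excess, as specified in Section A.2. With the third copy and $s=1$, we follow Fieller (1954) and let $I$ be the convex hull of

$$\Big\{t\in[0,2]:\ \Big|\sum_{b\subset R}(V_b-tU_b)\Big|\le\phi(t)\Big\},\qquad \phi(t)^2=\frac{|R|}{\alpha}\Big(\frac{18}{E^2}+\frac{3t^2}{E}\Big). \tag{3}$$

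## 4. Main Results

Fix $0<\alpha\le1/4$. Both theorems concern the model of Section 2. They hold with a constant $K$ that depends only on $\alpha$ and an absolute constant $c>0$.

THEOREM 1: *Suppose that $\mu^2A\ge\Gamma_Kh$.*

(i) *There is a randomized estimator, computed in polynomial time from the counts and $(A,P,\delta)$, such that*
$$\Pr(|\hat d-d|\le\Gamma_K\Psi)\ge1-\alpha\quad\text{for all }(S,d)\in\mathcal C(A,P,\delta).$$

(ii) *If also $N\ge\Gamma_KA$, every estimator satisfies*
$$\Pr\{|\hat d-d|\ge c\exp(c/\tau^2)\Psi\}\ge1/3\quad\text{for some }(S,d)\in\mathcal C(A,P,\delta).$$

When $\tau$ is bounded away from zero, the minimax error is therefore of exact order $\Psi$. The first hypothesis then reduces to the familiar requirement that the total squared signal exceed a multiple of the logarithm of the number of locations.

THEOREM 2:

(i) *The interval $I$, which does not use $(A,P,\delta)$, contains $d$ with probability at least $1-\alpha$ for every set $S$, connected or not, and every $d\in(0,2]$. If $(S,d)\in\mathcal C(A,P,\delta)$ and $\mu^2A\ge\Gamma_Kh$, then, with probability at least $1-2\alpha$, its length is at most $\Gamma_K(1+1/\mu)(EA)^{-1/2}$.*

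(ii) *Suppose that $4A\le N$, $\mu^2A\ge K$, and $\Psi\le\delta$. There is a square $S_0$, with $(S_0,\delta)\in\mathcal C(A,P,\delta)$, such that every interval with coverage at least $1-\alpha$ throughout $\mathcal C(A,P,\delta)$ has length at least $c\Psi$ with probability at least $1/3$ under $(S_0,\delta)$.*

Taking $A=|S|$ and $P=16A$ in Theorem 2(i) gives the following.

COROLLARY 1: *For each $E\ge1$, $d\in(0,2]$, and $\alpha\in(0,1/4]$, there is a constant $C$ such that, for every connected $S$ with $|S|\ge C\log(eN)$, the length of $I$ is at most $C|S|^{-1/2}$ with probability at least $1-2\alpha$.*

## 5. Examples

Table 1 evaluates Theorem 1 as $A\to\infty$, with $E$ fixed and $N$ of order $A^2$.

**Table 1**

*Order of the minimax error in the excess risk*

| Perimeter | Signal in one cell | Minimax error |
|---|---|---|
| $P\asymp A^{1/2}$ | $\mu^2A\ge C\log A$ | $A^{-1/2}$ |
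| $P\asymp A^{2/3}$ | $\mu=A^{-1/4}$ | $A^{-5/12}$ |
| Unrestricted | $\mu$ small and fixed | $\exp\{\Theta(1/\mu^2)\}A^{-1/2}$ |
| Unrestricted | $\mu^2=a/\log A$, $a$ large and fixed | $A^{-1/2+\Theta(1/a)}$ |

For compact clusters, only a constant is lost. In the second row, the cluster is easy to find, but a solid cluster cannot be distinguished from one with a higher risk and scattered holes. In the last two rows, the cluster can also wind through a region much wider than itself without revealing its course.

## 6. Conclusions

The risk in a cluster can be estimated at the parametric rate even when the cluster cannot be drawn. This does not require prior beliefs about shape. When cells are individually uninformative, however, such beliefs do determine the attainable precision. Take $P=16A$ in Theorem 2(ii), with $\mu\le1$ and $\mu^4A$ large. An interval that is valid for all connected clusters must then be wider than the known-cluster interval by a factor of order $1/\mu$, even if the true cluster is a square. The interval $I$ attains this order for detectable squares. Any interval of smaller order, Bayesian or otherwise, loses coverage at some connected cluster.

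Our results assume one cluster, a constant risk within it, a known background rate, and a regular grid. Constancy of the risk is essential to (1), and the lower bounds use clusters with holes. We have not determined the sharp constant in the exponent. The constants in the proofs are far too large for the pilot construction to be used as it stands, although the coverage of (3) holds for any independently chosen pilot region.

## APPENDIX

Write $w=A/P$ and $m=P^2/A=4\pi/\varsigma^2$. Then $w\ge1/16$, $m\ge256$, $A=mw^2$, $\tau=\mu w$, and $\mu^2A=\tau^2m$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\alpha$ in Sections A.1 and A.2 and are absolute afterward. Other notation is local to each section.

### A.1 *Construction of the Pilot Region*

The tree size of a collection of dyadic squares of equal side is the number of dyadic squares that contain at least one of them. Put $N_s=36P/s$. Proposition 1 rests on three lemmas, in which $(S,d)\in\mathcal C(A,P,\delta)$.

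LEMMA 1: *If $w\le s\le n$, at most $\max(9,N_s)$ dyadic squares of side $s$ meet $S$. If also $s\le P$, any $k$ of them have tree size at most*
$$T(k,s)=k\{3+\log_2(N_s/k)\}+25h.$$

*Proof.* Let $B$ meet $S$, and let $3B$ be the concentric square of side $3s$. If $S\subset3B$ for some such $B$, at most nine squares meet $S$. Otherwise $S$ meets each of the $s$ rings of cells that surround $B$ in $3B$. Each ring either lies in $S$ or has two consecutive cells separated by a boundary edge of $S$. Thus $3B$ contains at least $2s^2$ cells of $S$ or at least $s/2$ boundary edges. Each cell or edge is counted at most nine times, so the number of squares is at most $9(2A/s^2+2P/s)\le N_s$.

Applying this bound at every larger side, the tree size is at most
$$\sum_{i\ge0}\min(k,2^{-i}N_s)+9\{1+\log_2^+(n/P)\}\le T(k,s).\qquad\square$$

LEMMA 2: *Suppose that each dyadic square $B$ of side $s$ is flagged on the basis of its own counts, with probability at most $p$ if $|S\cap B|<a$. Let $T\ge k\ge1$. With probability at least $1-64^Tp^{k/2}$, every collection of $k$ flagged squares with tree size at most $T$ contains at least $ka/2$ cells of $S$.*

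*Proof.* A tree is specified by listing which of the four children of each node are present. There are therefore at most $32^T$ collections. In each, the probability that at least $k/2$ squares are both flagged and have $|S\cap B|<a$ is at most $2^kp^{k/2}$. □

Given flags and an integer $k$, we *select* by finding $k$ flagged squares of least tree size and keeping them if that size is at most $T(k,s)$. Dynamic programming up the tree does this in polynomial time. By Lemma 1, the selection succeeds whenever $k$ flagged squares meet $S$.

For numbers $x_b$ attached to the dyadic squares of side $s$, define numbers on the squares $B$ of side $2^ls$ by
$$(\mathcal M_lx)_B=2^{-l}l^{-1/2}\sum_{\{b,b'\}}2^{-i(b,b')}x_bx_{b'}.$$
The sum is over unordered pairs of distinct squares in $B$, and $2^{i(b,b')}s$ is the side of the smallest dyadic square containing both. At most $4^{l+i}/2$ pairs have $i(b,b')=i$. Hence $\mathcal M_l$ maps independent variables of mean zero and variance at most one to variables with the same properties.

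LEMMA 3: *Let $w\le s$ and $2^ls\le\min(P,n)$. Suppose that $0\le x_b\le G$, that $x_b=0$ unless $b$ meets $S$, and that $\sum x_b=yN_s$ with $2^{l/2}y\ge2G$. Then*
$$\sum_B(\mathcal M_lx)_B\ge l^{1/2}y^2N_{2^ls}/16.$$

*Proof.* Let $Q_i$ be the sum of the squared totals of $x$ over the dyadic squares of side $2^is$. Then $Q_i\ge Q_0$ and $Q_0\le GyN_s$. Lemma 1 and the Cauchy–Schwarz inequality give $Q_i\ge2^iy^2N_s$. Thus $Q_i-Q_0\ge2^{i-1}y^2N_s$ for $i>l/2$. Summation by parts gives
$$2^{l+1}l^{1/2}\sum_B(\mathcal M_lx)_B=\sum_{i=1}^l2^{-i}(Q_i-Q_{i-1})\ge\sum_{i=1}^l2^{-i-1}(Q_i-Q_0)\ge\frac{ly^2N_s}{8}.\qquad\square$$

We also use hypercontractivity (Mossel, O'Donnell, and Oleszkiewicz, 2010, Section 3). If independent variables have mean zero, variance one, and $L^p$ norm at most $b$, where $p>2$, then each multilinear polynomial $F$ of degree at most $q$ in them satisfies $\|F\|_p\le\{2b(p-1)^{1/2}\}^q\|F\|_2$. Standardized Poisson variables with means at least $1/3$ have uniformly bounded moments of each order. So there is an absolute $\beta\ge1$ such that multilinear polynomials of degree at most $q$ in such variables satisfy
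$$\|F\|_{128}\le\beta^q\|F\|_2,\qquad \Pr(|F|\ge|\mathbb EF|/2)\ge\beta^{-4q}/2. \tag{A1}$$
The second bound is the Paley–Zygmund inequality applied to $F^2$.

*Proof of Proposition 1.* Let $\tau_0$ be a sufficiently large constant.

*Case 1: $\tau\ge\tau_0$.* Let $s$ be the least power of two not below $\max(1,w)$. Then $w\le s\le16w$ and $s\ge1/\mu$. Squares containing fewer than $w^2/72$ cells of $S$ account for at most $A/2$ cells, by Lemma 1. Hence at least $m/512$ squares contain $w^2/72$ or more cells of $S$.

Flag $B$ if $O_B-Es^2\ge E\delta w^2/144$. By Bernstein's inequality, each of these squares is missed with probability at most $e^{-c\tau^2}$, and a square with $|S\cap B|<w^2/576$ is flagged with probability at most $e^{-c\tau^2}$. Select with $k=\lceil m/1024\rceil$, and let $R$ be the union of the squares kept. Then $|R|\le2A$.

By Markov's inequality, selection succeeds with probability at least $1-2e^{-c\tau^2}$. Since $T(k,s)\le C(k+h)$, Lemma 2 gives $|R\cap S|\ge cA$ except with a further probability of at most $\exp\{C(k+h)-c\tau^2k\}$. Both failure probabilities are small for large $\tau_0$ and $K_1$, because $\tau^2k\ge\mu^2A/1024$.

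*Case 2: $\tau<\tau_0$.* Put $z=(2\beta)^{16}$. Let $L=16^u$ be the least power of 16 for which $L\ge L_0$ and $\tau L^{1/2}\ge3600z$. The constant $L_0$ is taken large enough for all the inequalities below. Since $L\le C(1+\tau^{-2})$, a large $K_1$ ensures that $m\ge2^{20L}h$. Put
$$q=2^u=L^{1/4},\qquad G=z^{q/2},\qquad l_t=2^{-t}L\quad(0\le t\le u).$$
Let $s_0$ be the least power of two not below $2^Lw$, and let $s_{t+1}=2^{l_t}s_t$. Then
$$1/\mu\le s_t\le2^{3L+1}w\le m^{1/2}w\le\min(P,n).$$

Define $F^0_b=(O_b-Es_0^2)/(s_0E^{1/2})$ and $F^{t+1}=\mathcal M_{l_t}F^t$. Each $F^t_B$, $t\le u$, is multilinear of degree at most $q$ in the counts of the squares of side $s_0$ in $B$. For every $t\le u$ and every $X=2^iG\le2^{5L}$ with integer $i\ge0$, flag the squares with $|F^t_B|\ge X/2$ and select with $k=\lceil N_{s_t}/(2X^3)\rceil$. Let $R$ be the union of all squares kept. There are at most $5L(u+1)$ pairs $(t,X)$, and each contributes area at most $N_{s_t}s_t^2\le72\cdot2^{3L}A$. Thus $|R|\le\Gamma A$.

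We next find a pair $(t,X)$ for which many means are large. Start with $x^0_b=\mu|S\cap b|/s_0$, and write $\sum x^t_b=y_tN_{s_t}$. Stop at stage $t$ if the entries exceeding $G$ carry at least half of this total. Otherwise replace those entries by zero and apply $\mathcal M_{l_t}$ to obtain $x^{t+1}$. By independence and positivity of the coefficients, $0\le x^t_B\le\mathbb EF^t_B$.

We claim that, at every stage reached,
$$y_tl_t^{1/2}/100\ge z^{2^t}. \tag{A2}$$
This holds at $t=0$, since $y_0\ge\tau/36$. If it holds at $t<u$, then $y_t\ge L^{-1/2}$ and $l_t\ge L^{3/4}$, so $2^{l_t/2}y_t\ge4G$. If the process continues, Lemma 3 gives $y_{t+1}\ge l_t^{1/2}y_t^2/64$, which implies (A2) at $t+1$. At $t=u$, (A2) gives $y_u\ge2G$, and this forces the process to stop.

Let $t$ be the stopping stage. All entries are at most $2^{5L}$, because $x^0_b\le2^{L+1}\tau_0$ and later entries are at most $(4^LG)^2$. One of the ranges $(X,2X]$ therefore carries a fraction at least $1/(10L)$ of the total. It contains at least $y_tN_{s_t}/(20LX)\ge N_{s_t}/X^2$ squares, all meeting $S$.

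By (A1), these squares are flagged independently, each with probability at least $1/X$. Since
$$N_{s_t}/X^3\ge2^{-18L}m\ge2^{2L}h,$$
Chebyshev's inequality shows that selection succeeds for this pair with probability at least $1-2^{2-2L}$.

In the absence of a cluster, (A1) bounds the flagging probability by $(2\beta^q/X)^{128}\le X^{-112}$. If $|S\cap B|<\mu^{-2}$, the likelihood ratio of the counts in $B$ relative to that case has second moment $\exp(Ed^2|S\cap B|)\le e^4$. The flagging probability is then at most $e^2X^{-56}\le X^{-50}$. Also $T(k,s_t)\le4k\log_2X+25h$. By Lemma 2, except with a further probability of at most $64^{25h}X^{-k}$,
$$|R\cap S|\ge k/(2\mu^2)\ge2^{-18L-2}A/\tau_0^2\ge A/\Gamma.$$
As $k\ge2^{2L-1}h$, the two failure probabilities total less than $\alpha$. □

### A.2 *Upper Bounds*

In both proofs, we apply Proposition 1 with $\alpha/4$ in place of $\alpha$ and take $K$ much larger than $K_1$.

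*Proof of Theorem 1(i).* Join two independent uniform cells of a square $b$ by moving along a row and then along a column. They can differ in membership of $S$ only if that row or that column crosses a boundary edge inside $b$. Hence $2p_b(1-p_b)$ is at most $1/s$ times the number of such edges in $b$. It follows that $\sum_bp_b(1-p_b)\le P/(2s)$, and the sum is zero if $s=1$.

Condition on a pilot region with $|R\cap S|\ge A/\Gamma$. By (2), the denominator of (1) has mean $d|R\cap S|/s^2$. This is at least $\mu A^{1/2}/(3\Gamma^3)^{1/2}$ times its standard deviation, and that ratio is large. Apply Chebyshev's inequality to the denominator and to $\sum(V_b-dU_b)$. With probability at least $1-\alpha/2$,
$$|\hat d-d|\le\frac{C\Gamma^{3/2}}{(EA)^{1/2}}\Big\{\mu s\,m^{1/2}I_{\{s>1\}}+\frac1{\mu s}+1\Big\}.$$
Take $s$ to be the largest power of two not exceeding $\max\{1,1/(\mu m^{1/4})\}$. Then $R$ is a union of squares of side $s$, and the expression in braces is at most $4\min(m^{1/4},1+1/\mu)$. □

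*Proof of Theorem 2(i).* Coverage follows from (2) and Chebyshev's inequality, conditionally on $R$.

To define the selection rule, index the triples $(A,P,\delta)$ of powers of two by $j$. For each nonempty pilot region $R_j$, put
$$Y_j=\frac{O_{R_j}-E|R_j|}{(E|R_j|)^{1/2}},\qquad x_j=\sum_{a}2\log(2+|\log_2a|),$$
where $Y_j$ uses the second copy and $a$ runs over the three quantities $n/P$, $m$, and $\mu^2A$ for that triple. These quantities determine the triple, so $\sum_je^{-x_j}\le C$. By Bernstein's inequality, there is a $C_2$ such that, with probability at least $1-\alpha/4$, $|Y_j-\mathbb EY_j|\le C_2x_j$ for all $j$. Expectations here are conditional on the first copy. Let $R$ maximize $Y_j-C_2x_j$. If there is no nonempty pilot region, let $R$ be the whole map.

Rounding shows that $(S,d)$ belongs to the class of a triple $j$ whose entries are within constant factors of $(A,P,\delta)$. For this triple, $x_j\le C\log(\mu^2A)$, because $h\le\mu^2A$, $m\le(\mu^2A)^2$, and $|\log(n/P)|\le h+\log m$. On the event of Proposition 1,
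$$\frac{dE^{1/2}|R\cap S|}{|R|^{1/2}}\ge\mathbb EY_j-2C_2x_j\ge\frac{c\mu A^{1/2}}{\Gamma^{3/2}}, \tag{A3}$$
where $K_1$ is enlarged to absorb the rounding.

The right side of (A3) is large. So, with probability at least $1-\alpha/4$, $\sum U_b$ exceeds both $d|R\cap S|/2$ and twice the Lipschitz constant $\{3|R|/(\alpha E)\}^{1/2}$ of $\phi$. If $d$ and $t$ both lie in the set (3), then $|t-d|\sum U_b\le\phi(t)+\phi(d)$. Hence $|t-d|\le8\phi(d)/(d|R\cap S|)$, and (A3) gives the stated length. □

### A.3 *A Random Curve*

The exponential factor in the lower bound comes from a cluster whose course is hard to predict. Arias-Castro et al. (2008) used the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998) for a similar purpose. Their overlap bound has $(\log\ell)^2$ where we need $\log\ell$. We use a curve of Koch type that may turn in any direction. As in Jones (1990), a bend through a small angle costs only the square of that angle in length.

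PROPOSITION 2: *There is an absolute $c_0>0$ such that, for each odd $\ell\ge3$, some random connected subset $T$ of the $\ell\times\ell$ grid contains the middle cell of each side, has $\ell\le|T|\le C\ell$, and satisfies*
$$\mathbb E\exp(c_0|T\cap T'|/\log\ell)\le C\ell^{1/8},$$
*where $T'$ is an independent copy.*

Identify the plane with $\mathbb C$. Put $D=\lceil\log\ell\rceil$, $\theta=1/(100D^{1/2})$, and $\rho(x)=\min(x,1-x)$. For integers $k$, let $t_k=2^{k-1}$ if $k\le0$ and $t_k=1-t_{-k}$ if $k>0$, and let $\sigma_k=t_{k+1}-t_k$. With all $\xi_k,\xi_k'$ independent and uniform on $[-1,1]$, define
$$z_k=t_k+\rho(t_k)(\xi_k/20+\mathrm i\theta\xi_k'),\qquad v_k=z_{k+1}-z_k,\qquad g_k(y)=z_k+v_ky.$$
Since $\{\rho(t_k),\rho(t_{k+1})\}=\{\sigma_k,2\sigma_k\}$, the vector $v_k$ lies in the rectangle
$$\mathcal V_k=\{v:\ 0.85\sigma_k\le\operatorname{Re}v\le1.15\sigma_k,\ |\operatorname{Im}v|\le3\theta\sigma_k\}.$$
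Consequently $|v_k|\le0.3$, $|\arg v_k|\le4\theta$, and $\sum_k|v_k|\le1+7\theta^2$.

Let $\Delta=\{y:|\operatorname{Im}y|\le6\theta\rho(\operatorname{Re}y)\}$, a thin rhombus. For $y\in\Delta$,
$$\operatorname{Re}\{g_k(y)-z_k\}\ge0.4\sigma_k\operatorname{Re}y,\qquad \operatorname{Re}\{z_{k+1}-g_k(y)\}\ge0.4\sigma_k(1-\operatorname{Re}y), \tag{A4}$$
and $|\operatorname{Im}g_k(y)|\le(2+3.45)\theta\sigma_k$. Between $\operatorname{Re}z_k$ and $\operatorname{Re}z_{k+1}$, we have $\rho\ge0.95\sigma_k$. Thus $g_k(\Delta)\subset\Delta_k$, where $\Delta_k$ is the part of $\Delta$ with real part between the least possible $\operatorname{Re}z_k$ and the greatest possible $\operatorname{Re}z_{k+1}$. On $\Delta_k$, $\rho(\operatorname{Re}y)$ is of order $\sigma_k$, and no point lies in more than two of the $\Delta_k$.

A *chord* is a map $e(y)=a+vy$, identified with the segment $e([0,1])$ of length $|e|=|v|$. Its children are $e_k=e\circ g_k$, and each chord uses its own independent copy of $(z_k)$. Write $e_\omega$ for the descendant indexed by a word $\omega$. The curve $\gamma$ generated by $e$ is the closure of the union of the descendants of generation $D$. It is connected, joins the ends of $e$, lies in $e(\Delta)$, and has length at most $(1+7\theta^2)^D|e|\le2|e|$. The same statements hold for the part of $\gamma$ descending from any chord.

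LEMMA 4: *The length of $\gamma$ in any disc of radius $r$ is at most $Cr$.*

*Proof.* For the unit chord, the children that reach the half-plane $\operatorname{Re}y\le r$ have total length at most $Cr$. The same is therefore true of the curve in that half-plane, and likewise at the other end.

Descend from the root as long as the disc meets the rhombus of exactly one child. If it meets none, or if generation $D$ is reached, the claim is clear. Otherwise it meets at least two. Project onto the current chord. The children whose projections lie within that of the disc contribute length at most $Cr$. At most two other children contribute, each only within distance $2r$, in projection, of one of its ends. Apply (A4) and the first paragraph to these two. □

Let $f:\mathbb C\to[0,1]$ be measurable, with integral at most $r$ over every disc of radius $r$. Define
$$\kappa(y)=\theta^{-1}\rho(\operatorname{Re}y)^{-9/8}I_{\{y\in\Delta\}},\qquad W(e)=|e|\int\kappa(y)f\{e(y)\}\,dy,$$
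where integrals over $\mathbb C$ are with respect to area. The marginal of $\kappa$ on the real axis is $12\rho^{-1/8}$, so $12\le\int\kappa\le15$.

LEMMA 5: *If $|e|\le\ell$ and $0\le\lambda\le c/D$, then*
$$\mathbb E\exp\Big\{\lambda\sum_{|\omega|=D}W(e_\omega)\Big\}\le1+C\lambda W(e).$$

*Proof.* For a function $F$ of chords, put $G_jF(e)=\mathbb E\sum_{|\omega|=j}F(e_\omega)$. For $M>0$, put
$$B(e)=\mathbb E\sum_{k\ne k'}W(e_k)W(e_{k'}),\qquad \Phi_p(e)=\mathbb E\sum_{|J|\ge p}\prod_{k\in J}MW(e_k),$$
where $J$ ranges over finite sets of integers. We show that, for $1\le j\le D$, $p=2,3$, and $M/\theta\le c$,
$$G_jW\le CW,\qquad G_jB\le\frac{CW}{\theta j^{1/2}},\qquad \Phi_p\le CM\Big(\frac M\theta\Big)^{p-1}W. \tag{A5}$$
The proofs use only nonnegativity of $f$ and the bound on its integrals over discs. The function $|e|f\circ e$ has both properties, so we may take $e$ to be the unit chord.

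*The first bound.* For fixed $y\in\Delta$, the map $(z_k,z_{k+1})\mapsto(g_k(y),v_k)$ preserves volume. The density of its image is thus at most $C(\theta\sigma_k^2)^{-2}$, and it is supported on $\Delta_k\times\mathcal V_k$. For any $H\ge0$, it follows that
$$\mathbb E\big[|v_k|H\{g_k(y),v_k\}\big]\le\frac C{\theta\sigma_k}\int_{\Delta_k}\operatorname*{ave}_{v\in\mathcal V_k}H(x,v)\,dx. \tag{A6}$$
Write $\omega=(k,\omega')$ and $e_\omega=g_k\circ g'$, where $g'(y)=a'+v'y$ is independent of $g_k$. Apply (A6) at the point $g'(y)$, with $H(x,v)=f(x)$. The bound follows because $\mathbb E\sum_{\omega'}|v'|\le2$ and $\sum_k(\theta\sigma_k)^{-1}I_{\Delta_k}\le C\kappa$.

*The second bound.* We first show that, for distinct $y,y'\in\Delta$,
$$\mathbb E\sum_{|\omega|=j}|e_\omega|^2f\{e_\omega(y)\}f\{e_\omega(y')\}\le\frac{CW(e)}{\theta j^{1/2}|y-y'|}. \tag{A7}$$
Put $\zeta=v'(y'-y)$ and $r=2\sigma_k|\zeta|$. Apply (A6) at $g'(y)$, with $H(x,v)=f(x)|v||v'|^2f(x+v\zeta)$. The set $x+\zeta\mathcal V_k$ lies in the sector $\Sigma$ with apex $x$, radius $r$, axis $\arg\zeta$, and half-angle $4\theta$. A change of variables gives
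$$\operatorname*{ave}_{v\in\mathcal V_k}|v||v'|f(x+v\zeta)\le\frac C{\theta|y-y'|}\cdot\frac1r\int_\Sigma f.$$
So (A7) follows if $\mathbb E\sum_{\omega'}|v'|r^{-1}\int_\Sigma f\le Cj^{-1/2}$.

The weighted expectation $\mathbb E\sum_{\omega'}|v'|(\cdot)$ is at most twice an expectation under which the $j-1$ factors of $v'$ are independent and identically distributed. Their arguments $\alpha_i$ satisfy $|\alpha_i|\le4\theta$. Also $|\alpha_i|\ge\theta/2$ with probability at least $0.4$, since $\Pr(|\operatorname{Im}v_k|\ge\theta\sigma_k)\ge1/2$ before weighting. Let $\nu$ count the indices with $|\alpha_i|\ge\theta/2$.

Condition on the moduli of the factors and on the $|\alpha_i|$. This fixes $r$. By symmetry under conjugation, the signs of the $\alpha_i$ remain independent and fair. The Fejér kernel of order $b=\lfloor1/(4\theta)\rfloor$ is nonnegative and is at least $cb$ on $[-4\theta,4\theta]$. Therefore any given point other than $x$ lies in $\Sigma$ with conditional probability at most
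$$\frac Cb\sum_{|t|<b}\prod_i|\cos(t\alpha_i)|\le\frac Cb\sum_{|t|<b}e^{-t^2\nu\theta^2/8}\le\frac C{(1+\nu)^{1/2}},$$
where we used $\theta^2(1+\nu)\le1$. The integral of $f$ over the disc of radius $r$ about $x$ is at most $r$. Since $\nu$ is binomial, $\mathbb E(1+\nu)^{-1/2}\le Cj^{-1/2}$. This proves (A7).

By the definition of $B$ and (A7), it remains to check that
$$\mathbb E\sum_{k\ne k'}|v_k||v_{k'}|\iint\frac{\kappa(y)\kappa(y')}{|g_k(y)-g_{k'}(y')|}\,dy\,dy'\le C.$$
If $|k-k'|\ge2$, the denominator is at least $c\max(\sigma_k,\sigma_{k'})$. If $k'=k+1$, it is at least $c\sigma_k(1-\operatorname{Re}y+\operatorname{Re}y')$, by (A4), and this singularity is integrable against the marginals of $\kappa$. In both cases the term is at most $C\min(\sigma_k,\sigma_{k'})$, and these terms have a finite sum.

*The third bound.* For $r=1,\tfrac12,\tfrac14,\ldots$, let $Q_r$ be the rectangle centered at zero with half-sides $2r\sigma_k$ and $10\theta r\sigma_k$. Splitting $\Delta$ according to the distance from its nearer end gives
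$$W(e_k)\le\frac C{\theta\sigma_k}\sum_{z\in\{z_k,z_{k+1}\}}\sum_rr^{-9/8}Y_{z,r},\qquad Y_{z,r}=\int_{\Delta_k\cap(z+Q_r)}f.$$
Each point belongs to $z+Q_r$ with probability at most $Cr^2$. Minkowski's inequality then gives $\|Y_{z,r}\|_{3/2}\le Cr^{4/3}\int_{\Delta_k}f$. Also $Y_{z,r}\le Cr\sigma_k$ and $\mathbb EY_{z,r}\le Cr^2\sigma_k$, so $\|Y_{z,r}\|_6\le Cr^{7/6}\sigma_k$. Both exponents exceed $9/8$. Hence
$$\|W(e_k)\|_{3/2}\le\frac C{\theta\sigma_k}\int_{\Delta_k}f,\qquad \|W(e_k)\|_6\le\frac C\theta.$$

Children with indices of the same parity are independent. For any $k\in J$, Hölder's inequality with exponents $3/2,6,6$ therefore gives
$$\mathbb E\prod_{i\in J}W(e_i)\le\|W(e_k)\|_{3/2}(C/\theta)^{|J|-1}.$$
Choose $k\in J$ with least $\sigma_k$. The other members lie among $n_k\le2\log_2(1/\sigma_k)$ indices. With $a=CM/\theta$ small,
$$\sum_{i\ge p-1}\binom{n_k}{i}a^i\le(n_ka)^{p-1}(1+a)^{n_k}\le Ca^{p-1}\sigma_k^{-1/8}.$$
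Since $\sum_k\theta^{-1}\sigma_k^{-9/8}I_{\Delta_k}\le C\kappa$, summing over $k$ completes the proof of (A5).

*Induction.* Let $u_i(e)=\mathbb E\exp\{\lambda\sum_{|\omega|=i}W(e_\omega)\}-1$. We prove that $u_i(e)\le MW(e)$ whenever $i\le D$ and $|e|\le0.3^{-i}$, with $M$ a fixed multiple of $\lambda$. For $i=0$, $W(e)\le15$, so $u_0\le2\lambda W$. For $i\ge1$,
$$u_i(e)=\mathbb E\prod_k\{1+u_{i-1}(e_k)\}-1.$$
By the induction hypothesis, the nonlinear terms are bounded both by $\Phi_2(e)$ and by $M^2B(e)+\Phi_3(e)$. Expanding the linear term repeatedly and using (A5), we obtain
$$\begin{aligned}u_i&\le2\lambda G_iW+\Phi_2+\sum_{j=1}^{i-1}G_j(M^2B+\Phi_3)\\ &\le C_1\Big\{\lambda+M\Big(\frac{MD^{1/2}}\theta+\frac{M^2D}{\theta^2}\Big)\Big\}W,\end{aligned}$$
where $C_1\ge1$ is absolute. Take $M=2C_1\lambda$. Since $MD^{1/2}/\theta=100MD$, the right side is at most $MW$ when $\lambda D$ is small enough. Finally, $\ell\le0.3^{-D}$. □

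*Proof of Proposition 2.* Generate independent curves $\gamma_1,\gamma_2$ from the two chords that join the midpoints of opposite sides of the square. They lie in the square and must cross. Let $T$ consist of the closed cells that meet $\gamma_1\cup\gamma_2$. It has the stated geometric properties.

Condition on the curves that define $T'$. Let $f$ be a small constant times the indicator of their 4-neighborhood. Each point of a curve has length at least one of that curve within unit distance. With Lemma 4, this shows that $f$ satisfies the bound on discs. It also shows that $|T\cap T'|$ is at most $C$ times the length of $\gamma_1\cup\gamma_2$ within distance 3 of the other two curves. A chord $e_\omega$ of generation $D$ that contributes to this length has $|e_\omega|\le1$, and hence $W(e_\omega)\ge c|e_\omega|$. Thus $|T\cap T'|\le C\sum W(e_\omega)$, summed over generation $D$ of both curves.

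For either initial chord $e$, split the integral defining $W(e)$ into dyadic ranges of $\rho$. Using the bound on discs for $\rho\ge1/\ell$, and $f\le1$ otherwise, gives $W(e)\le C\theta^{-1}\ell^{1/8}$. Lemma 5 and independence now give $\mathbb E\exp(c|T\cap T'|/D)\le C\ell^{1/4}$. Halving the exponent and applying Jensen's inequality completes the proof. □

### A.4 *Lower Bounds*

We compare two priors with different values of $d$ and the same mean counts, following the method of fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). A *tile* is a $3\times3$ array of blocks of side $s$. Consider a connected union of tiles from a fixed tiling, and let $0<\epsilon\le1/9$.

Under hypothesis 0, this union is the cluster and $d=\delta$. Under hypothesis 1, each tile independently loses one uniformly chosen block with probability $9\epsilon$, and the remaining cells form a cluster with $d=\delta/(1-\epsilon)$.

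The second cluster is connected. Indeed, a tile less one block is connected, and adjacent tiles share three pairs of adjacent blocks, of which at most two are broken. At least $8/9$ of the area remains, and each removal adds at most $4s$ to the perimeter.

LEMMA 6: *Suppose that $\mu s\le1$, and put $\eta=\epsilon\mu^2s^2$. Let $Z$ be the likelihood ratio of hypothesis 1 to hypothesis 0 on $j$ given tiles. If $j\eta^2\le1$, then $\|Z-1\|_4^2\le Cj\eta^2$ under hypothesis 0.*

*Proof.* Take one tile, and put $\Lambda=Es^2(1+\delta)\ge1$. Given the removal, write the nine block means under hypothesis 1 as $\Lambda(1+a_i)$, and put $x^2=\Lambda\sum a_i^2$. Then $|a_i|\le1/2$ and $x\le3$. Averaging over the removal gives $\mathbb Ea_i=0$ and $\mathbb Ex^2\le C\eta$.

For $0\le t\le1$, let $L(t)=\prod_i(1+ta_i)^{O_i}e^{-\Lambda ta_i}$. Poisson moment formulas give
$$\|L(t)\|_8\le C,\qquad \|(\log L)'(t)\|_{16}\le Cx,\qquad \|(\log L)''(t)\|_8\le Cx^2.$$
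Hence $\|L''(t)\|_4\le Cx^2$, and so $\|L(1)-1-L'(0)\|_4\le Cx^2$. The term $L'(0)$ is linear in the $a_i$ and vanishes on averaging over the removal. The likelihood ratio $Z_1$ for one tile therefore satisfies $\|Z_1-1\|_4\le C\eta$. Since $\mathbb EZ_1=1$, this implies $\mathbb EZ_1^4\le1+C\eta^2$.

For $j$ tiles, $Z-1$ is the sum of the martingale differences $Y_i=(Z_i-1)\prod_{i'<i}Z_{i'}$, and $\|Y_i\|_4\le C\eta$. The inequality $\|\sum Y_i\|_4^2\le C\sum\|Y_i\|_4^2$ for martingale differences (Burkholder, 1973) finishes the proof. □

For $\mu\le1/2$ and a number $1\le H\le m/16$, we use the parameters
$$s_*=\frac{(H/m)^{1/4}}\mu,\qquad s=\lceil s_*\rceil,\qquad \epsilon=\frac{c_1H^{1/2}}{\mu^2sA^{1/2}}=\frac{c_1s_*^2}{ws},$$
where $c_1$ is a small absolute constant. Then $\mu s\le1$, and
$$\frac{A\eta^2}{s^2}=c_1^2H,\qquad \frac{c_1}2\le\frac{\epsilon\delta\,(EA)^{1/2}}{\min\{(Hm)^{1/4},\,H^{1/2}/\mu\}}\le c_1. \tag{A8}$$
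In particular, the two values of $d$ differ by at least $cH^{1/4}\Psi$.

Suppose that the union of tiles has area in $[1.2A,4A]$ and perimeter at most $P/2$. The expected added perimeter is at most $16\epsilon A/s\le16c_1P$. For small $c_1$, Markov's inequality shows that both hypotheses then lie in $\mathcal C(A,P,\delta)$ with probability at least $0.99$.

*Proof of Theorem 2(ii).* First let $\mu\le1/2$, and take $H=1$. The assumption $\Psi\le\delta$ and (A8) give $\epsilon\le1/9$. Since $s\le1/\mu\le(A/K)^{1/2}$, there is a square $S_0$ of whole tiles with side between $1.1A^{1/2}$ and $2A^{1/2}$. By Lemma 6 and (A8), the $\chi^2$ divergence between the hypotheses is at most $Cc_1^2$.

If $\mu>1/2$, then $\Psi\le3(EA)^{-1/2}$. Take a square $S_0$ of side $\lceil A^{1/2}\rceil$ and compare $d=\delta$ with $d=\delta+c_1(EA)^{-1/2}$, without removals. The divergence is at most $\exp(4c_1^2)-1$.

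In both cases, the total variation distance is at most $0.1$ for small $c_1$. Under $(S_0,\delta)$, the interval therefore contains both values of $d$ with probability at least $1-2\alpha-0.11>1/3$. □

*Proof of Theorem 1(ii).* It suffices to construct two priors that each give probability at least $0.98$ to $\mathcal C(A,P,\delta)$, have fixed values of $d$ separated by $c\exp(c/\tau^2)\Psi$, and give laws for the data within total variation distance $0.1$. Every estimator then errs by at least half the separation with probability above $0.4$ at some point of the class.

The hypothesis implies that $\Psi/\delta\le(\tau^2\mu^2A)^{-1/4}\le1$. If $\tau$ exceeds a fixed constant $\tau_1$, the preceding construction therefore suffices. We now assume that $\tau\le\tau_1$, with $\tau_1$ small, so that $\mu\le16\tau\le1/2$.

Let $\ell$ be the largest odd integer not exceeding $\exp(c_2/\tau^2)$, where the small constant $c_2$ is chosen before $\tau_1$. Take $H=\ell^{1/4}$. For large $K$, we have $m\ge K\ell^2$, $N\ge K\ell A$, and
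$$s_*/w=\{H/(\tau^2\mu^2A)\}^{1/4}\le1.$$
Thus $\epsilon\le c_1$ and $s\le17w$. Choose a multiple $b$ of $3s$ with $32w\le b\le83w$. Put $\lambda=\mu^2b^2\le83^2\tau^2$ and $\chi=b^2\eta^2/s^2$. The choice of $c_2$ ensures that $4\lambda\le c_0/\log\ell$.

Regard a box of side $\ell b$ as an $\ell\times\ell$ grid of squares of side $b$. Take a connected array of $M=\lceil2A/(b^2\mathbb E|T|)\rceil$ such boxes, and place in each an independent copy of the set $T$ of Proposition 2. The number $M$ is of order $m/\ell$, which is at least $K\ell$. The boxes fit in the map, since their total area is at most $C\ell A$.

The union of the copies is connected through the middle squares of the sides. By Chebyshev's inequality, its area lies in $[1.2A,4A]$ with probability at least $0.99$. Its perimeter is then at most $16A/b\le P/2$. We apply hypotheses 0 and 1 to this random union of tiles. Under each, the data in different boxes are independent.

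Consider one box, and let $Q$ be the law of its counts when there is no cluster. Let $L_{0,T}$ and $L_{1,T}$ be the densities with respect to $Q$ under the two hypotheses, given $T$. Put $Z_T=L_{1,T}/L_{0,T}$ and $p_i=\mathbb E_TL_{i,T}$. By (A8), $\ell\chi\le Cc_1^2H/M$ is small, so Lemma 6 applies to $T$ and to all its subsets.

The densities factor over the squares of side $b$, and each factor has mean one under $Q$. With $J=T\cap T'$, it follows that
$$\int(p_1-p_0)^2\,dQ=\mathbb E_{T,T'}\int(L_{1,J}-L_{0,J})^2\,dQ.$$
Now $\int L_{0,J}^3\,dQ\le e^{4\lambda|J|}$. The Cauchy–Schwarz inequality under the measure $L_{0,J}\,dQ$, followed by Lemma 6 and Proposition 2, gives
$$\int(p_1-p_0)^2\,dQ\le C\chi\,\mathbb E\big(|J|e^{2\lambda|J|}\big)\le C\chi\,\ell^{1/8}\log\ell. \tag{A9}$$
Under hypothesis 0, $p_1/p_0$ is the conditional expectation of $Z_T$ given the counts. By Jensen's inequality and Lemma 6,
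$$\Big\{\int(p_1/p_0-1)^4p_0\,dQ\Big\}^{1/2}\le C\chi\ell. \tag{A10}$$

The event $\{p_0<\ell^{-1/2}\}$ has probability at most $\ell^{-1/2}$ under hypothesis 0. Use (A10) and the Cauchy–Schwarz inequality on this event, and (A9) on its complement. The result is
$$\int\frac{(p_1-p_0)^2}{p_0}\,dQ\le C\chi\big(\ell^{3/4}+\ell^{5/8}\log\ell\big)\le C\chi\ell^{3/4}.$$

By (A8), $M\chi\ell^{3/4}\le CA\eta^2/(s^2H)=Cc_1^2$. The $\chi^2$ divergence for the whole map is therefore at most $\exp(Cc_1^2)-1$, and the total variation distance is at most $0.1$ for small $c_1$. The two values of $d$ differ by at least
$$cH^{1/4}\Psi=c\,\ell^{1/16}\Psi\ge c'\exp(c'/\tau^2)\Psi$$
for an absolute $c'>0$. □
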